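# The Approximability of Joint Location Updating and Paging under a Delay Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cellular network pays for both location updates and paging, and it must find a called user within $w$ paging rounds. We study the joint design of the two operations for an arbitrary known finite Markov mobility model, with calls independent of the motion and of each other. For every $w\ge2$ and $0<\varepsilon\le1$, we give a polynomial-time policy whose total cost is at most $w+1+\frac1{w-1}+\varepsilon$ times the optimum. If some policy meets given budgets for updates and paging, ours can be tuned to use at most $w+\varepsilon$ times the update budget and $O(w/\varepsilon)$ times the paging budget. For each fixed $w\ge4$, the factor $w$ on updates is the exact threshold: any smaller factor is NP-hard, whatever constant factor is allowed on paging. Approximating the total cost within a factor below $w$ is then NP-hard as well.

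**Keywords:** cellular networks, location update, sequential paging, delay constraints, approximation algorithms

## 1. Introduction

A cellular network learns where an idle user is in two ways. The mobile can send a *location update*, or the network can *page* cells when a call arrives. Paging a few cells at a time saves bandwidth, but the caller is waiting, so the number of rounds is bounded. The designer must therefore decide both when the mobile should update and how the permitted rounds should be used.

The second decision is well understood once the first has been made. Rose and Yates [16] showed that cells should be paged in order of decreasing probability, and that dynamic programming finds the best grouping into $w$ zones. Krishnamachari, Gau, Wicker and Haas [10] analyzed algorithms for worst case and average delay constraints, and gave conditions under which paging concentric rings is optimal. Bar-Noy, Feng and Golin [2] used the Monge property to reduce the running time to $O(nw)$ for $n$ cells. These results take the location probabilities as given. As the discussion in [10] makes clear, the probabilities are produced by the update scheme, whose cost must be traded against that of paging.

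Less is known about this tradeoff. Time, movement and distance thresholds are compared in [3], and are combined with delay-constrained paging in [1,6]. The best update rule for a prescribed paging order is found in [12], and a greedy state-based heuristic is proposed in [15].

The closest earlier work is that of Hajek, Mitzel and Yang [5], who pose the joint problem for general Markov motion, without a delay bound. They identify optimal policies for certain symmetric and Gaussian random walks. For general chains they give a dynamic program over probability distributions, and an alternating algorithm that can stop at a suboptimal pair of policies. Recent work on remote estimation likewise offers either local optimality or exponential running time [18]. The difficulty is that silence carries information, so a change in the update rule changes the later paging problems. We know of no previous approximation guarantee for general Markov motion under a delay bound.

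We prove the following for Markov motion with independent calls and a bound of $w\ge2$ rounds.

- A policy that looks only one step ahead has total cost within a factor $w+1+\frac1{w-1}$ of every other policy. It can be implemented in polynomial time with an arbitrarily small loss.
- With a different value of its one parameter, the same policy matches any achievable pair of budgets within a factor $w+\varepsilon$ on updates and $O(w/\varepsilon)$ on paging.
- For fixed $w\ge4$, a factor below $w$ is NP-hard, both for total cost and for updates with any constant slack on paging. For $w=2,3$ the same holds under the Unique Games Conjecture.

The main tool is a new property of optimal sequential paging. Charges totalling $w$ times the optimal paging cost can be placed on the cells so that ruling out any set of cells saves no more than the charges on that set. The mobile then updates with probability proportional to its share of the charges.

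Making random choices in proportion to charges is an idea from covering algorithms [4,9,14]. Our comparison with an arbitrary policy is in the spirit of the analysis of caching against a distribution in [11]. The lower bound is a reduction from hypergraph vertex cover, whose hardness we take from Karthik and Minzer [7] and from Khot and Regev [8].

Section 2 sets up the model. Section 3 states the two optimization problems and develops the policy. Section 4 gives the lower bound and a comparison with average delay constraints, and section 5 concludes. The proofs of the theorems are collected in the appendix.

## 2. Definitions and notation

**Paging.** Let $\pi$ be a nonnegative vector on the cells. We write $\pi(Z)$ for the weight of a set $Z$, and $\|\pi\|$ for the total weight. A *$w$-round scheme* for $\pi$ is a list of disjoint, possibly empty *zones* $Z_1,\dots,Z_w$ covering the support of $\pi$. The zones are paged in order until the user is found. The cost of the scheme is

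$$\sum_{j=1}^w \pi(Z_j)\big(|Z_1|+\dots+|Z_j|\big)=\sum_{j=1}^w |Z_j|\,\pi(Z_j\cup\dots\cup Z_w). \tag{1}$$

Let $L_w(\pi)$ be the minimum cost, and let $L_\infty(\pi)$ be the minimum with no bound on the number of rounds. These functions are positively homogeneous. A scheme for a sum of vectors serves each summand, so

$$L_w(\pi+\pi')\ge L_w(\pi)+L_w(\pi'). \tag{2}$$

**Motion and calls.** We use the model of [5], with a delay bound added and with parameters that may vary in time. The mobile follows a Markov chain $X_0,X_1,\dots$ on a finite set $S$, and $X_0$ is known. Each state determines a cell, and may also record information such as velocity. Slot $t=0,1,\dots$ has three steps.

1. The mobile, knowing $X_t$, may send an update, which reveals $X_t$.
2. It moves to $X_{t+1}$ according to a transition matrix $P_t$.
3. With probability $\lambda_t$, independently of everything else, a call arrives. The network must then find the mobile within $w$ rounds, and it learns $X_{t+1}$.

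For a cell $c$, let $P_t(u,c)$ be the probability of moving from state $u$ into $c$. In slot $t$, a vector $\nu$ on $S$ induces the vector $\hat\nu_c=\sum_u\nu_uP_t(u,c)$ on the cells.

**Policies.** A *$w$-round policy* $\Pi$ specifies the update decisions and the paging schemes. Each party may use its whole history, all parameters of the model and a shared random seed. Updates and replies to pages may carry arbitrary extra information.

Fix summable weights $\theta_0\ge\theta_1\ge\dots\ge0$. The *update count* and the *paging cost* of $\Pi$ are

$$U(\Pi)=\sum_t\theta_t\Pr[\text{update in slot }t],\qquad C(\Pi)=\sum_t\theta_t\,\mathbb E[\text{cells paged in slot }t].$$

Geometric weights give discounted costs. A *horizon* $T$ means that $\theta_t=1$ for $t<T$ and $\theta_t=0$ afterwards. In statements about running time, the input is rational and has a horizon given in unary.

### An example

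Suppose that $\pi$ is positive and constant on each of $w+1$ disjoint nonempty blocks of cells $B_0,\dots,B_w$. Choose a uniform cell $c_i$ from each block, independently. In any $w$-round scheme, two of these cells share a zone. The cost of the scheme is at least

$$\sum_Z\pi(Z)|Z|\ \ge\ \sum_{i<j}\pi(B_i)\,|B_j|\,\Pr[c_i\text{ and }c_j\text{ share a zone}].$$

Consequently

$$L_w(\pi)\ge\min_{i<j}\pi(B_i)\,|B_j|. \tag{3}$$

Now let $B_j$ have $K^j$ cells and total weight $K^{-j}$, for a large integer $K$. Then $L_w(\pi)\ge K$. If any one block is known to be empty, paging the other blocks in order costs at most $2w$. So it is enough for the update rule to rule out any one of the $w$ unlikely blocks. This choice among $w$ alternatives is the source of the factor $w$ below.

## 3. Joint optimization of updating and paging

The tradeoff between updates and paging can be posed with a price or with budgets.

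**Problem A** (Total cost). Given the cost $R>0$ of an update, minimize $C(\Pi)+R\,U(\Pi)$ over all $w$-round policies.

**Problem B** (Two budgets). Given $U^*,C^*>0$, find a $w$-round policy with $U(\Pi)\le U^*$ and $C(\Pi)\le C^*$. If one exists, we call $(U^*,C^*)$ *achievable*.

### 3.1. Charging the paging cost to the cells

An update rule replaces the location vector $\pi$ by a smaller vector $\pi'$, which describes a mobile that has stayed silent. The first theorem bounds what any such replacement can gain.

**Theorem 1.** Let $w\ge2$ and $\pi\ne0$. One can compute in polynomial time *charges* $a_c\ge0$ on the support of $\pi$, with $\sum_c a_c=wL_w(\pi)$, such that every nonzero vector $\pi'$ with $0\le\pi'\le\pi$ satisfies

$$L_w(\pi)\ \le\ \frac{\|\pi\|}{\|\pi'\|}\,L_w(\pi')+\sum_c a_c\Big(1-\frac{\pi'_c}{\pi_c}\Big). \tag{4}$$

*Proof.* Given in the appendix. □

The zones used for $\pi'$ may be unrelated to those used for $\pi$. The coefficient $w$ is best possible: in the example, (4) forces a charge of at least $L_w(\pi)-4w$ on each of $B_1,\dots,B_w$.

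### 3.2. The charging policy

The policy $\Pi_r$ has a parameter $r>0$. It divides time into *cycles*, each ending with the first slot that contains an update or a call.

Both parties maintain a vector $\nu$ on $S$. When a cycle starts in slot $s$, they set $\nu$ to the law of $X_s$ given the last report. This is a point mass if $s=0$ or a call has just occurred. Otherwise it is $P_{s-1}(u,\cdot)$, where $u$ is the state just reported.

In slot $t$, the update decision is made in *phases* whose lengths sum to 1. The phases are steps of a computation and involve no extra signalling. Each phase runs as follows.

1. Compute the charges of theorem 1 for $\pi=\hat\nu$. For each $u$ with $\nu_u>0$, put
$$\varphi_u=\sum_{c:\,\pi_c>0}P_t(u,c)\,\frac{a_c}{\pi_c}.$$
2. Take as the length of the phase the largest $\Delta$, not exceeding the unused length, such that $\Delta\lambda_t\varphi_u/r\le1$ for all these $u$.
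3. A mobile in state $u$ that has not yet updated does so with probability $\Delta\lambda_t\varphi_u/r$. Replace each $\nu_u$ by $\nu_u(1-\Delta\lambda_t\varphi_u/r)$.

If $\nu=0$, one idle phase uses the remaining length. Every phase but the last shrinks the support of $\nu$, so a slot has at most $|S|+1$ phases.

If a call arrives and the mobile was silent, the network uses an optimal $w$-round scheme for $\hat\nu$. If the mobile updated from state $u$, it uses an optimal scheme for $(P_t(u,c))_c$. If the slot has neither an update nor a call, the cycle continues with the vector $(1-\lambda_t)\nu P_t$.

**Theorem 2.** Let $w\ge2$, $\gamma=w/(w-1)$ and $r>0$. For every $w$-round policy $\Pi$ and all weights $\theta_t$ as in section 2,

$$U(\Pi_r)\le w\,U(\Pi)+\frac{w\gamma}{r}\,C(\Pi),\qquad C(\Pi_r)\le \gamma\,C(\Pi)+r\,U(\Pi).$$

In particular, for $r=\gamma R$, the total cost of $\Pi_r$ is at most $w+\gamma=w+1+\frac1{w-1}$ times that of $\Pi$.

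*Proof.* Given in the appendix. □

The policy uses neither the weights $\theta_t$ nor the parameters of future slots. One policy therefore meets these bounds for all horizons and all discount factors at once. Rounding its update probabilities gives the following algorithmic statement.

**Theorem 3.** Let $w\ge2$ and $0<\varepsilon\le1$. The following $w$-round policies, together with their values of $U$ and $C$, can be computed in polynomial time.

(i) For problem A, a policy whose total cost is at most $w+1+\frac1{w-1}+\varepsilon$ times the optimum.

(ii) For problem B, a policy that has $U\le(w+\varepsilon)U^*$ and $C\le(5w/\varepsilon)\,C^*$ whenever $(U^*,C^*)$ is achievable.

*Proof.* Given in the appendix. □

## 4. Limits on performance

### 4.1. Worst case delay

The factor $w$ in theorem 3(ii) cannot be lowered by allowing a larger constant factor on paging.

**Theorem 4.** Fix $w\ge4$, $1\le\alpha<w$ and $\beta\ge1$. Unless P = NP, no polynomial-time algorithm can

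(i) approximate the optimal value of problem A within a factor $\alpha$, or

(ii) distinguish instances in which $(U^*,C^*)$ is achievable from instances in which $(\alpha U^*,\beta C^*)$ is not.

This holds even with a time-homogeneous chain, one state per cell and a constant call probability. Under the Unique Games Conjecture it also holds for $w=2,3$.

*Proof.* Given in the appendix. □

For $w=2$, the conjecture can be replaced by the hardness of vertex cover announced in the preprint [13].

Theorem 3(ii) solves the distinguishing problem for every $\alpha>w$ and a suitable constant $\beta$: compute the policy and test whether it meets the relaxed budgets. For fixed $w\ge4$, and assuming P ≠ NP, the infimum of the update factors attainable in polynomial time with constant slack on paging is therefore exactly $w$.

### 4.2. Average delay

Worst case and average delay constraints are treated by similar dynamic programs in [10]. They behave differently once the updates are optimized too. If only the mean number of rounds per call is constrained, the method gives an update factor that does not grow with the permitted delay.

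**Theorem 5.** Let $D>1$ and $0<\varepsilon\le1$. Suppose that some policy with no delay bound meets the budgets $(U^*,C^*)$. Then one can compute in polynomial time a policy with average delay at most $D$ and

$$U\le(2+\varepsilon)U^*,\qquad C\le\frac{10}{\varepsilon}\cdot\frac{D}{D-1}\,C^*.$$

*Proof.* Given in the appendix. □

## 5. Conclusion

For any known finite Markov mobility model with independent calls, updating and $w$-round paging can be designed together with a guarantee that depends only on $w\ge2$. When constant slack on paging is allowed, the approximation threshold for the number of updates is exactly $w$ for each fixed $w\ge4$, unless P = NP.

We have not determined the exact threshold for total cost, which for these $w$ lies between $w$ and $w+1+\frac1{w-1}$. The hard instances also need many cells and widely separated probabilities, so better factors may be possible for motion between neighboring cells in the plane.

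## Appendix. Proofs

### Proof of theorem 1

Discard the cells of weight zero and number the others so that $\pi_1\ge\dots\ge\pi_n>0$. Put $M=\|\pi\|$ and $L_k=L_k(\pi)$.

**Step 1: reduction to sets.** For $B\subseteq\{1,\dots,n\}$, let $F(B)$ be the minimum of

$$M|Z_1|+\sum_{j=2}^w|Z_j|\,\pi(Z_j\cup\dots\cup Z_w) \tag{A.1}$$

over partitions of $B$ into $w$ possibly empty zones. For fixed zone sizes, every term is minimized by placing lower-numbered cells in earlier zones. We call such partitions *ordered*, and consider only these in (1) and (A.1).

It suffices to find $a\ge0$ with $\sum_ca_c\le wL_w$ such that

$$F(B)\ge L_w-\sum_{c\notin B}a_c\qquad\text{for all }B. \tag{A.2}$$

To see this, take an optimal scheme $Z_1,\dots,Z_w$ for $\pi'$. Let $B$ contain each cell $c$ independently with probability $\pi'_c/\pi_c$. The sets $Z_j\cap B$ partition $B$, so

$$\mathbb E\,F(B)\le M|Z_1|+\sum_{j\ge2}|Z_j|\,\pi'(Z_j\cup\dots\cup Z_w)\le\frac{M}{\|\pi'\|}L_w(\pi').$$

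Taking expectations in (A.2) gives (4). The case $B=\emptyset$ shows that $a\ne0$, so the charges can be scaled up to total exactly $wL_w$.

**Step 2: two rounds.** Put $\omega_{cc}=\pi_c$, and $\omega_{cd}=\pi_c+\pi_d$ for $c<d$. The numbers $\Omega_c=\sum_{d\ge c}\omega_{cd}$ are non-increasing. The scheme with first zone $\{1,\dots,k\}$ costs $kM+\sum_{c>k}\Omega_c$. Hence $L_2=\sum_c\min(M,\Omega_c)$.

Give each pair $c\le d$ the weight $\omega_{cd}\min(1,M/\Omega_c)$. These weights total $L_2$. For an ordered partition of $B$, expression (A.1) equals

$$M|Z_1|+\sum_{c\le d,\ c,d\in Z_2}\omega_{cd}.$$

The first term covers the weight of all pairs with $c\in Z_1$, and the second covers the remaining pairs inside $B$. So (A.2) holds if $a_c$ is the weight of the pairs containing $c$. These charges total at most $2L_2$.

From now on, $w\ge3$.

**Step 3: separating the cost of grouping.** For a set $Z$ of cells, define

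$$G(Z)=\sum_{c\le d,\ c,d\in Z}\pi_d,\qquad W(Z)=\sum_{c<d,\ c,d\in Z}\pi_c.$$

Here $G(Z)$ is the cost of paging $Z$ one cell at a time. In an ordered partition of $B$, a user also pays for the later cells of its own zone, so the cost (1) is $G(B)+\sum_jW(Z_j)$. Expression (A.1) is therefore

$$G(B)+\sum_jW(Z_j)+\big(M-\pi(B)\big)|Z_1|. \tag{A.3}$$

Also $L_k=L_\infty+H_k$, where $H_k$ is the minimum of $\sum_jW(Z_j)$ over partitions of $\{1,\dots,n\}$ into at most $k$ intervals.

Put $s_c=\sum_d\min(\pi_c,\pi_d)$. Then

$$\sum_cs_c\le2L_\infty,\qquad G(B)\ge L_\infty-\sum_{c\notin B}s_c. \tag{A.4}$$

If $n\le w$, then $H_w=0$ and we may take $a=s$. Assume that $n>w$.

**Step 4: a packing of pairs.** Say that a pair $c<d$ *crosses gap* $g$ if $c\le g<d$. Consider the constraints

$$x_{cd}+\sum_{c\le g<d}z_g\ge1\quad(c<d),\qquad x,z\ge0.$$

In each row, the coefficients of $z$ are consecutive ones. The matrix is thus totally unimodular, and it stays so if we add the constraint $\sum_gz_g\le k-1$ [17, chapter 19]. An integral solution chooses gaps at which to cut, and pays for the pairs that remain uncut. So $H_k$ is the minimum of $\sum\pi_cx_{cd}$ in the linear program with the added constraint. In particular, $H_k$ is convex in $k$.

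Put $\eta=H_w-H_{w+1}\ge0$. A *packing* assigns weights $0\le y_{cd}\le\pi_c$ to the pairs $c<d$ so that every gap has *load*

$$\ell_g=\sum_{c\le g<d}y_{cd}\le\eta.$$

Maximizing the total weight of a packing is dual to minimizing $\sum\pi_cx_{cd}+\eta\sum z_g$ without the added constraint. By integrality and convexity, the maximum weight is

$$\min_k\big(H_k+(k-1)\eta\big)=H_w+(w-1)\eta=H_{w+1}+w\eta. \tag{A.5}$$

Among packings of maximum weight, choose $y$ to maximize $\sum(d-c)y_{cd}$.

Let $Y_0,\dots,Y_w$ be consecutive nonempty intervals attaining $H_{w+1}$. They exist because $n>w$ and splitting an interval does not increase the cost. Call a pair *internal* if it lies in one $Y_i$, and *external* otherwise.

Internal pairs have total weight at most $H_{w+1}$. External pairs have total weight at most the sum of the loads on the $w$ boundary gaps, which is at most $w\eta$. By (A.5), all these bounds are tight. Therefore:

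- every internal pair has $y_{cd}=\pi_c$;
- every boundary gap has load $\eta$;
- every external pair of positive weight joins consecutive intervals.

**Step 5: the load is concave.** Let $I_d=\sum_{c<d}y_{cd}$ and $O_d=\sum_{e>d}y_{de}$. Then $\ell_d-\ell_{d-1}=O_d-I_d$, where $\ell_0=\ell_n=0$.

Suppose that $1\le g<n$ and $\ell_g<\eta$. If $y_{cg}>0$, then $y_{c,g+1}=\pi_c$. Otherwise we could shift a little weight from $(c,g)$ to the longer pair $(c,g+1)$, contrary to the choice of $y$. Hence $I_{g+1}\ge I_g$.

In the same way, $y_{g+1,e}>0$ implies $y_{ge}=\pi_g\ge\pi_{g+1}\ge y_{g+1,e}$. Hence $O_g\ge O_{g+1}$. The two inequalities give $2\ell_g\ge\ell_{g-1}+\ell_{g+1}$, which also holds trivially when $\ell_g=\eta$.

Thus $\ell$ is concave. It takes its maximum $\eta$ at the first and last boundary gaps, so

$$O_d\ge I_d\quad(d\in Y_0),\qquad O_d=I_d\quad(d\in Y_1\cup\dots\cup Y_{w-1}).$$

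For $d\in Y_i$ with $0<i<w$, define

$$\kappa_d=I_d+\pi_d\,|\{c\in Y_i:c\le d\}|.$$

The internal pairs are saturated, so $I_d=O_d\ge\pi_d\,|\{e\in Y_i:e>d\}|$. Also $\sum_{d\in Y_i}I_d=\eta+W(Y_i)$. It follows that

$$\kappa_d\ge\max\big(I_d,\ O_d,\ \pi_d|Y_i|\big),\qquad\sum_{d\in Y_i}\kappa_d=\eta+|Y_i|\,\pi(Y_i). \tag{A.6}$$

**Step 6: the charges.** Let $J_d$ be the weight of the internal pairs containing $d$. Set $a_d=s_d+b_d$, where

$$b_d=\begin{cases}2I_d,&d\in Y_0,\\ J_d+\kappa_d,&d\in Y_1\cup\dots\cup Y_{w-1},\\ I_d+O_d,&d\in Y_w.\end{cases}$$

The sum of the $b_d$ is $2W(Y_0)$ on $Y_0$, and $2W(Y_w)+\eta$ on $Y_w$. On each other interval it is $2W(Y_i)+\eta+|Y_i|\pi(Y_i)$. By (1), $\sum_i|Y_i|\pi(Y_i)\le L_{w+1}$. Since $w\ge3$,

$$\sum_da_d\le2L_\infty+2H_{w+1}+w\eta+L_{w+1}=3L_{w+1}+w(L_w-L_{w+1})\le wL_w.$$

The charges are found in polynomial time by dynamic and linear programming.

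**Step 7: deleting cells.** Fix $B$, and add a point $0$ to the left of all cells. We delete the cells outside $B$ from right to left, modifying the weights as we go. The quantities $I_d,O_d,J_d,\kappa_d,\ell_g$ keep their original values.

No operation will increase the total weight leaving a cell. New pairs will always end to the right of the deleted cell, so the pairs entering $d$ still have their original weights when $d$ is deleted. We show that deleting $d$ loses total weight at most $b_d$.

*Case 1: $d\in Y_w$.* Remove all pairs containing $d$. The loss is at most $I_d+O_d$.

*Case 2: $d\in Y_i$ with $0<i<w$.* For all external pairs $(c,d)$ and $(d,e)$, add $y_{cd}y_{de}/\kappa_d$ to the weight of $(c,e)$, using the current weights. Then remove all pairs containing $d$.

Let $p$ and $q$ be the external weights entering and leaving $d$ just before this operation. By (A.6), $p,q\le\kappa_d$. So the new weight leaving $c$ is at most the removed weight $y_{cd}$, and the new weight entering $e$ is at most the removed weight $y_{de}$. Hence no load increases. The loss is at most

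$$J_d+p+q-\frac{pq}{\kappa_d}\le J_d+\kappa_d,$$

because $(\kappa_d-p)(\kappa_d-q)\ge0$.

The bounds $y_{ce}\le\pi_c$ also persist. A pair $(c,e)$ that receives weight here has $c\in Y_{i-1}$ and $e$ beyond $Y_i$. It had weight zero originally, and it receives weight only from deletions in $Y_i$. By induction and (A.6), each such deletion adds at most $\pi_c\pi_d/\kappa_d\le\pi_c/|Y_i|$.

*Case 3: $d\in Y_0$.* Move a fraction $(O_d-I_d)/O_d$ of the weight of each pair $(d,e)$ to the pair $(0,e)$. If $O_d=0$, there is nothing to move. Then remove all pairs containing $d$. The loss is at most $I_d$ on entering pairs and $I_d$ on leaving pairs.

These moves raise only the loads of gaps $g\ge0$ to the left of the first boundary. The total increase at such a gap is at most

$$\sum_{d\in Y_0,\ d>g}(O_d-I_d)=\eta-\ell_g.$$

Each pair $(0,e)$ receives at most $\sum_{d\notin B}\pi_d=M-\pi(B)$.

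**Step 8: conclusion.** After all deletions, the weights lie on pairs in $B\cup\{0\}$, and every load is at most $\eta$. By (A.5), the total weight is at least $H_w+(w-1)\eta-\sum_{d\notin B}b_d$.

An ordered partition of $B$ is determined by $w-1$ gaps in $\{0,\dots,n\}$. The pairs crossing these gaps weigh at most $(w-1)\eta$. Any other pair either lies in one zone, or is $(0,e)$ with $e\in Z_1$. Hence

$$\sum_jW(Z_j)+\big(M-\pi(B)\big)|Z_1|\ \ge\ H_w-\sum_{d\notin B}b_d.$$

Together with (A.3) and (A.4), this proves (A.2). □

### Proof of theorem 2

Run $\Pi_r$ and $\Pi$ on the same trajectory and the same calls, with independent randomness. We compare them on each cycle of $\Pi_r$.

Fix a cycle, starting in slot $s$. Condition on all the randomness of $\Pi$ and on the history before slot $s$. Include $X_s$ in this history only if $s=0$ or slot $s-1$ had a call. By the Markov property, the conditional law of $X_s$ is the vector with which $\Pi_r$ starts the cycle. All probabilities below are conditional.

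**Notation.** Number the phases $i=1,2,\dots$ as they would occur if the cycle did not end. Phase $i$ has a slot $t=t(i)$, a length $\Delta_i$, an initial vector $\nu^i$ and shares $\varphi^i_u$, all of which are deterministic. By construction,

$$\nu^i_u=\Pr[\text{the cycle reaches phase }i,\ X_t=u],$$

where reaching a phase includes not having updated in an earlier phase. Let $\sigma^i_u\le\nu^i_u$ be the probability that, in addition, $\Pi$ has not updated in slots $s,\dots,t$.

Let $\mu$ be the vector at the start of slot $t$, and let $g_u=L_w\big((P_t(u,c))_c\big)$. Define

$$x_i=\lambda_tL_w(\hat\nu^i),\qquad h_i=\lambda_t\sum_u(\mu_u-\nu^i_u)g_u,\qquad Q=\sum_i\theta_{t(i)}\Delta_i(x_i+h_i).$$

**The cost of $\Pi_r$.** We have $\sum_u\nu^i_u\varphi^i_u=\sum_ca_c=wL_w(\hat\nu^i)$. Therefore

$$\Pr[\Pi_r\text{ updates in phase }i]=\frac wr\,\Delta_ix_i. \tag{A.7}$$

Let $\nu$ be the vector after the last phase of slot $t$. The expected paging cost of $\Pi_r$ in this slot of the cycle is

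$$\lambda_t\Big(L_w(\hat\nu)+\sum_u(\mu_u-\nu_u)g_u\Big).$$

For every phase $i$ of the slot, $\nu\le\nu^i$, so by (2) this cost is at most $x_i+h_i$. The phase lengths in a slot sum to 1. Thus the cycle contributes at most $Q$ to $C(\Pi_r)$, and at most $wQ/r$ to $U(\Pi_r)$.

**The paging cost of $\Pi$.** Let $k_t$ be the expected number of cells paged by $\Pi$ in slot $t$, counted only when that slot belongs to the cycle. For each phase $i$ of slot $t$,

$$k_t\ge\lambda_tL_w(\hat\sigma^i)+h_i. \tag{A.8}$$

The two terms come from disjoint events. On the event defining $\sigma^i$, the network of $\Pi$ has received no message during the cycle. It therefore uses one fixed scheme, which must cover the support of $\hat\sigma^i$. The second event is that $\Pi_r$ updated in an earlier phase of slot $t$. This happens in state $u$ with probability $\mu_u-\nu^i_u$. Whatever scheme $\Pi$ then uses is chosen without knowledge of the move, so its expected cost is at least $g_u$.

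Let $j$ be the first phase with $\|\sigma^j\|<(1-1/w)\|\nu^j\|$, and put $j=\infty$ if there is none.

**Phases before $j$.** For $i<j$, let $p_i$ be the probability that $\Pi_r$ updates in phase $i$ and $\Pi$ has updated in one of the slots $s,\dots,t(i)$. Since $\Pi_r$ uses fresh coins,

$$p_i=\frac{\Delta_i\lambda_t}{r}\sum_u(\nu^i_u-\sigma^i_u)\varphi^i_u.$$

If $\nu^i\ne0$, apply (4) with $\pi=\hat\nu^i$ and $\pi'=\hat\sigma^i$. The ratio of their total weights is at most $\gamma$, and the last sum in (4) equals $\sum_u(\nu^i_u-\sigma^i_u)\varphi^i_u$. Using (A.8), we obtain

$$\Delta_i(x_i+h_i)\le\gamma\Delta_ik_t+rp_i. \tag{A.9}$$

If $\nu^i=0$, this follows from (A.8) alone.

**Phases from $j$ on.** Suppose that $j$ is finite, and put $p_j=\|\nu^j\|-\|\sigma^j\|$. This is the probability that the cycle reaches phase $j$ and $\Pi$ has updated in one of the slots $s,\dots,t(j)$. By the choice of $j$, we have $p_j>\|\nu^j\|/w$.

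A cycle contains at most one update of $\Pi_r$, and the weights $\theta_t$ do not increase. So (A.7) gives

$$\sum_{i\ge j}\theta_{t(i)}\Delta_ix_i\le\frac rw\,\theta_{t(j)}\|\nu^j\|\le r\,\theta_{t(j)}p_j. \tag{A.10}$$

For these phases we also have $h_i\le k_{t(i)}$, by (A.8).

**Summation.** Combining these bounds,

$$Q\le\gamma\sum_t\theta_tk_t+r\sum_{i\le j}\theta_{t(i)}p_i.$$

The events defining the $p_i$ are disjoint. On the $i$th of them, $\Pi$ has made an update during this cycle, in a slot of weight at least $\theta_{t(i)}$. The last sum is therefore at most the cycle's contribution to $U(\Pi)$.

Now remove the conditioning and sum over the cycles, which partition time. The expected sum of the quantities $Q$ is at most $\gamma C(\Pi)+rU(\Pi)$. This gives both inequalities. For $r=\gamma R$, they yield

$$C(\Pi_r)+R\,U(\Pi_r)\le(\gamma+w)\big(C(\Pi)+R\,U(\Pi)\big).\qquad\square$$

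### Proof of theorem 3

Within a slot, write $\nu_u=\mu_u(1-q_u)$, where $q_u$ is the probability that a mobile in state $u$ has updated so far in the slot. Let $1/\xi$ be a positive integer. After each phase, round every $q_u$ up to a multiple of $\xi$ by letting the mobile make extra updates.

This adds at most $(|S|+1)T\xi$ expected updates. The proof of theorem 2 applies unchanged to the paging cost and to the remaining updates, because the rounding only lowers $\nu$ between phases.

All entries of $\nu$ now have polynomial bit length, and hence so do the charges and phase lengths. A cycle is determined by its first slot, the last reported state and the kind of report. There are $O(|S|T)$ possibilities. We can therefore tabulate the policy, and evaluate $U$ and $C$ by backward recursion, in time polynomial in the input size and $\log(1/\xi)$.

For (i), take $r=\gamma R$. Every policy has paging cost at least $\sum_{t<T}\lambda_t$. If this sum is zero, never update. Otherwise choose $\xi$ so that $R(|S|+1)T\xi\le\varepsilon\sum_{t<T}\lambda_t$.

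For (ii), take $r=2w\gamma C^*/(\varepsilon U^*)$, and choose $\xi$ so that $(|S|+1)T\xi\le\varepsilon U^*/2$. Then $U\le(w+\varepsilon)U^*$, and

$$C\le\gamma(1+2w/\varepsilon)C^*\le(5w/\varepsilon)C^*.\qquad\square$$

### Proof of theorem 4

A *vertex cover* of a hypergraph is a set of vertices meeting every edge. For fixed $w\ge4$, it is NP-hard to approximate the minimum weight $\tau$ of a vertex cover of a $w$-uniform hypergraph within any constant factor below $w$ [7]. Under the Unique Games Conjecture, the same holds for every $w\ge2$ [8]. The reduction below works for all $w\ge2$.

Let the hypergraph have $N$ vertices and edges $e_1,\dots,e_m$, with $m\ge1$. We may assume that all weights are positive. Fix a small rational $\delta>0$.

We first make the weights polynomially related. Compute $\tau'\in[\tau,w\tau]$ by the algorithm of [4]. Lower all weights above $\tau'$ to $\tau'$, and raise all weights below $\delta\tau'/(wN)$ to that value. This changes $\tau$ by a factor of at most $1+\delta$. Then scale the weights to sum to 1, and let $\tau$ denote the new optimum. The least weight $p$ is at least inverse polynomial, and $p\le\tau\le1$.

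**Construction.** Put

$$T=m+1,\qquad R=1,\qquad C^*=\delta p,\qquad\lambda=\frac{\delta p}{3NT},\qquad K=\Big\lceil\frac{2\beta}{\lambda\delta^2p}\Big\rceil.$$

Calls arrive with probability $\lambda$ in each slot. There is a start cell, and a *home cell* labelled $(v,t)$ for each vertex $v$ and each $1\le t\le m+1$. For each edge $e_t=\{v_1,\dots,v_w\}$ and each $1\le j\le w$, there is also a block $B_{t,j}$ of $NK^j$ new cells, all labelled $(v_j,t+1)$.

In slot 0, the mobile moves from the start cell to the home cell $(v,1)$ with probability equal to the weight of $v$. We call $v$ its *type*.

From a cell labelled $(v,t)$ with $t\le m$, it moves as follows. If $v$ is the $j$th vertex of $e_t$, then with probability $K^{-j}$ it enters a uniform cell of $B_{t,j}$. In all other cases it enters the home cell $(v,t+1)$. Cells with time label $m+1$ are absorbing.

This is a time-homogeneous chain on the cells, and it has polynomial size for fixed $w$.

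**The pair $(\tau,C^*)$ is achievable.** Fix a cover of minimum weight. A mobile whose type is in the cover updates in slot 1, and there are no other updates.

To find a mobile that has updated, page its home cell and then its current block, if it has one. To find any other mobile, page the $N$ current home cells first. Then page the blocks $B_{t,j}$ of the vertices outside the cover, one per round, in increasing order of $j$. There are at most $w-1$ such blocks.

A mobile in $B_{t,j}$ is found after at most $2NK^j$ cells have been paged, and its type enters that block with probability $K^{-j}$. Each call therefore costs at most $3N$ in expectation. So $C\le3N\lambda T=C^*$ and $U=\tau$.

**Every policy with $C\le\beta$ has $U\ge(1-3\delta)\tau$.** Fix the random seed of the policy. Let $x_v$ be the probability, given type $v$, that no update and no call occur during the horizon. Let $V=\{v:x_v<\delta\}$.

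Suppose that $V$ misses an edge $e_t=\{v_1,\dots,v_w\}$. Consider the event that there is no update through slot $t$ and no call before slot $t$. On this event, the network uses one fixed scheme in slot $t$. Let $\pi_c$ be the probability of the event together with a move into $c$ in that slot.

The vector $\pi$ is constant on each $B_{t,j}$, and $\pi(B_{t,j})\ge\delta pK^{-j}$. The home cell $(v_1,t+1)$ has weight at least $\delta p/2$. Apply (3), with this cell as $B_0$. The paging cost under the fixed seed is at least

$$\lambda\cdot\frac{\delta pNK}{2}\ge\frac\beta\delta.$$

Since $C\le\beta$, Markov's inequality shows that $V$ is a cover with probability at least $1-\delta$ over the seed. The probability of any call is at most $\lambda T\le\delta$, so a mobile with type in $V$ updates with probability at least $1-2\delta$. Hence

$$U\ge(1-\delta)(1-2\delta)\tau\ge(1-3\delta)\tau.$$

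**Conclusion.** We have $C^*\le\delta\tau$ and $\tau\le1\le\beta$. So the optimum of problem A lies between $(1-3\delta)\tau$ and $(1+\delta)\tau$. This proves (i) when $\delta$ is small enough.

For (ii), run the supposed algorithm with $U^*=p(1+\delta)^i$ for $i=0,1,\dots$, and stop when it first answers "achievable". At that point $U^*\le(1+\delta)\tau$. Moreover, $(\alpha U^*,\beta C^*)$ must be achievable, and $\beta C^*\le\beta$, so $\alpha U^*\ge(1-3\delta)\tau$. This determines $\tau$ within a factor $\alpha(1+\delta)/(1-3\delta)$, which is below $w$ for small $\delta$. □

### Proof of theorem 5

By (A.4) and step 1 of the proof of theorem 1, the function $L_\infty$ satisfies (4) with charges totalling $2L_\infty(\pi)$. The proofs of theorems 2 and 3 use the numerical value of $w$ only through this total. They therefore apply to policies without a delay bound, with 2 in place of $w$. This gives a policy that pages one cell at a time and has $U\le(2+\varepsilon)U^*$ and $C\le(10/\varepsilon)C^*$.

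It remains to group the cells. At a call, let $\rho$ be the position of the user's cell in the paging order, and let $\bar\rho$ be its mean given the network's information. Page the cells in the same order, $k=\lceil\bar\rho/(D-1)\rceil$ at a time.

The delay is at most $1+\rho/k$, so its mean is at most $D$. At most $\rho+k-1$ cells are paged, and the mean of this number is at most $\bar\rho D/(D-1)$. The grouping changes neither the updates nor what the network learns. □
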